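# What a modified secant equation is worth: optimal convergence orders with and without function values for iterates in general position

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network training; Modified secant equation; Order of convergence; Lower bounds

**Abstract.** Modified secant equations add values of the error function to the gradient differences from which a training algorithm estimates curvature. We determine how much these values can raise the convergence order per evaluation in $n\ge9$ variables, for runs whose error directions are in general position. Let $\tau_n$ be the classical secant order, and add a Gaussian analytic perturbation of arbitrarily small variance to any $C^2$ error function. Almost surely, such a run of a gradient-only method has R-order at most $\tau_n+n^{-(1/6+o(1))n}$, whatever memory or randomization the method uses. With function values, $\tau_n$ is replaced by an explicit number $\pi_n$, the secant order of a problem with about $\sqrt{2n/\log_2n}$ fewer variables. A local algorithm based on modified secant equations attains every order below $\pi_n$ at nondegenerate minimizers of $C^4$ functions. For $n\ge45$ it therefore exceeds the gradient-only bound. General position holds almost surely for runs of Q-order above one that are stored with $1+o(1)$ times as many digits as are correct. It also holds for runs of R-order above one that are randomly perturbed at this precision.

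## 1. Introduction

A feedforward network with weights $w\in\mathbb R^n$, outputs $o_i(w)$ and targets $t_i$ is trained by minimizing a batch error such as

$$E(w)=\tfrac12\sum_i\|o_i(w)-t_i\|^2 .$$

One pass of backpropagation at $w_k$, which we call an *epoch*, returns both $E_k=E(w_k)$ and $g_k=\nabla E(w_k)$. Classical conjugate gradient and quasi-Newton directions use only the gradients. Their curvature information is the secant equation $Bs=y$, where $s=w_k-w_{k-1}$ and $y=g_k-g_{k-1}$. Modified secant equations bring in the values through

$$\theta=2(E_{k-1}-E_k)+(g_k+g_{k-1})^Ts. \tag{1.1}$$

Livieris and Pintelas [11] based a training algorithm on this correction, expecting more accurate curvature to give faster training. This raises a basic question. Can (1.1) produce a speed that cannot be obtained from the gradients alone, however they are processed? The earlier work that bears on this question is of two kinds.

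The first concerns particular methods. Zhang et al. [22] and Wei et al. [18] developed quasi-Newton methods with corrections of this type, and Ford and Moghrabi [7] used function values in multistep updates. Yabe and Takano [21] and Livieris and Pintelas [11] proved global convergence of related conjugate gradient methods. These results show that the correction is compatible with convergence. They do not show that it is needed for speed.

The second concerns the best possible order. In one variable, no method that evaluates only $E'$ can guarantee an order above $2$ [5], while interpolation of $E$ and $E'$ gives orders approaching $1+\sqrt2$ [16]. For scalar methods without memory, Colbrook [6] recently proved the Kung–Traub conjecture. In $n$ variables, secant methods whose iterates stay in general position have order at least $\tau_n$, the root above one of $p^n(p-1)=1$ [2,8,12]. Related results for quasi-Newton methods are in [14]. Woźniakowski [19] and Jankowska [9] studied how the order of methods with memory depends on the position of the points. Recent BFGS examples [10,20] show that rate estimates can fail when the directions are unrestricted. Bounds for general equations do not transfer to minimization, because a method can exploit the symmetry of the Hessian and of all higher derivatives.

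We answer the question for runs in general position. Put $e_k=\|w_k-w^*\|$ and $a_k=\log_2(1/e_k)$. The *Q-order* is $\liminf a_{k+1}/a_k$. The *R-order*, which is at least as large, is $\liminf a_k^{1/k}$. Throughout, $n\ge9$. With $\pi_n$ and $\varepsilon_n=n^{-(1/6+o(1))n}$ defined in (2.4) and (3.2), we prove the following.

- For almost every Gaussian perturbation of a given $C^2$ error function, a run in general position has R-order at most $\tau_n+\varepsilon_n$ if it uses only gradients. If it also uses values, the bound is $\pi_n+\varepsilon_n$.
- Near a nondegenerate minimizer of a $C^4$ function, modified secant equations attain every Q-order in $(1,\pi_n)$. Moreover, $\pi_n>\tau_n+\varepsilon_n$ for $n\ge45$.
- General position is almost surely automatic if the iterates have $(1+o(1))a_k$ binary digits and Q-order above one. The same is true if they are randomly perturbed at that precision and have R-order above one.

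Thus, within this class, unlimited memory and smoothness add almost nothing to the secant order, whereas the scalars (1.1) are worth about $\sqrt{2n/\log_2n}$ variables. We make no claim for runs that are not in general position.

Section 2 describes the algorithm. Section 3 establishes its order and the bounds for arbitrary methods. Section 4 compares the orders, and Section 5 concludes.

## 2. Modified multisecant training algorithm

At epoch $k$, let

$$s_j=w_k-w_{k-j},\qquad y_j=g_k-g_{k-j},\qquad \theta_j=2(E_{k-j}-E_k)+(g_k+g_{k-j})^Ts_j .$$

If $E$ is $C^4$ and $H_k=\nabla^2E(w_k)$, then

$$H_ks_j-y_j=O(\|s_j\|^2),\qquad s_j^TH_ks_j-s_j^Ty_j-3\theta_j=O(\|s_j\|^4). \tag{2.1}$$

The second estimate is due to Zhang et al. [22]. To verify it, put $\phi(t)=E(w_k-ts_j)$. Then

$$s_j^Ty_j+3\theta_j=6(\phi(1)-\phi(0))-4\phi'(0)-2\phi'(1),$$

which equals $\phi''(0)$ for every cubic $\phi$. The factor $3$ is essential. With the factor $1$ used in [11,18], the example $\phi(t)=t^3$ leaves an error of third order.

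We impose several secant equations at once, an idea that goes back at least to [2,13]. Recent points supply vector equations. Older points, whose vector equations are no longer accurate enough, supply the scalar equations in (2.1).

**Lemma 2.1.** *Let $1\le m\le n$ and $J-m\ge(n-m)(n-m+1)/2$. For $(v_1,\dots,v_J)$ outside a proper algebraic set, the map*

$$L_{m,J}:B\mapsto\big(Bv_1,\dots,Bv_m,\ v_{m+1}^TBv_{m+1},\dots,v_J^TBv_J\big)$$

*is injective on symmetric matrices.*

**Proof.** One example suffices. Let $v_1,\dots,v_m$ be the first $m$ coordinate vectors. Let the remaining $v_j$ include the other coordinate vectors and their pairwise sums. The image then determines every entry of $B$. □

For an integer $0\le\nu<n$, set

$$m=n-\nu,\qquad J=m+\nu(\nu+1)/2. \tag{2.2}$$

By Lemma 2.1, we can fix a $J$-periodic sequence of unit vectors $v_k$ such that $L_{m,J}$ is injective at $(v_{k-1},\dots,v_{k-J})$ for every $k$.

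**Algorithm 1. Modified multisecant algorithm (MMS)**

- **Step 1.** Choose $\nu$, a target order $p>1$ and a point $z$ with $0<\|\nabla E(z)\|<1$. Put $r=\|\nabla E(z)\|^{1/2}$, $r_k=r^{p^{k-J}}$, $z_0=z$ and $k=0$.
- **Step 2.** Let $\ell_k=\lceil\log_2(1/r_k)+\sqrt{\log_2(1/r_k)}\,\rceil$. Round $z_k+r_kv_k$ to a nearest point $w_k\in2^{-\ell_k}\mathbb Z^n$.
- **Step 3.** Evaluate $E_k$ and $g_k$. If $k<J$, put $z_{k+1}=z$ and go to Step 6.
- **Step 4.** Find the symmetric matrix $B_k$ minimizing
$$\sum_{j=1}^m\frac{\|Bs_j-y_j\|^2}{\|s_j\|^2}+\sum_{j=m+1}^J\frac{(s_j^TBs_j-s_j^Ty_j-3\theta_j)^2}{\|s_j\|^4}. \tag{2.3}$$
- **Step 5.** Put $z_{k+1}=w_k-B_k^{-1}g_k$.
- **Step 6.** Increase $k$ by one and return to Step 2.

**Remark.** For $\nu=0$ no function values are used. In Step 2 one may replace rounding by adding $2^{-\ell_k}U_k$, where $U_k$ is uniform on $[0,1]^n$. The analysis covers both versions.

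Let $\hat\tau_J$ be the root above one of $p^J(p-1)=2$. Both $\tau_m$ and $\hat\tau_J$ decrease with their index. Define

$$\nu_n=\min\{\nu\ge1:\ \tau_{n-\nu}^{\nu(\nu+1)/2}\ge2\},\qquad \pi_n=\max\{\tau_{n-\nu_n+1},\ \hat\tau_{n+\nu_n(\nu_n-1)/2}\}. \tag{2.4}$$

The defining inequality fails at $\nu=1$ and holds at $\nu=n-1$, so $2\le\nu_n<n$. In the notation (2.2), it is equivalent to $\hat\tau_J\le\tau_m$. Hence $\pi_n=\min\{\tau_m,\hat\tau_J\}$ for one of the choices $\nu=\nu_n-1$ and $\nu=\nu_n$, and

$$\tau_{n-1}\le\tau_{n-\nu_n+1}\le\pi_n\le\tau_{n-\nu_n}. \tag{2.5}$$

Minimality of $\nu_n$ and the bound $\tau_n<3/2$ give $\tau_n^{\nu_n(\nu_n-1)/2}<2<\tau_n^n$. Therefore $J<2n$ when $\nu=\nu_n$.

## 3. Convergence analysis

The first assumption below is used for the algorithm, and the second for the bounds on arbitrary methods.

**Assumption 1.** $E$ is $C^4$ near a nondegenerate minimizer $w^*$, that is, $\nabla E(w^*)=0$ and $\nabla^2E(w^*)$ is positive definite.

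**Assumption 2.** $E=\bar E+\delta F$, where $\bar E\in C^2(\mathbb R^n)$ and $\delta>0$ are fixed, and $F$ is the centered Gaussian field with covariance $\exp(-\|w-w'\|^2/2)$.

The field $F$ is almost surely real analytic. The function $\bar E$ may be the error of any logistic network, and it may be known to the method. The letters $c$ and $C$ denote positive constants independent of $k$.

We need the cubic case of the Alexander–Hirschowitz theorem [1,3]. It states that, on cubic forms in $n\ne5$ variables, the linear map

$$\Gamma\mapsto(\nabla\Gamma(u_1),\dots,\nabla\Gamma(u_i)) \tag{3.1}$$

has maximal rank for $(u_1,\dots,u_i)$ outside a proper algebraic set. Put

$$N=\left\lfloor\frac{(n+1)(n+2)}6\right\rfloor,\qquad \eta(p)=2\Big(N+\frac p{p-1}\Big)p^{-N},\qquad \varepsilon_n=\eta(\tau_n). \tag{3.2}$$

Then (3.1) is generically surjective for $i=N$ and generically injective for $i=N+1$. Also $N\ge n(n+3)/6\ge2n$.

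### 3.1. The order of Algorithm MMS

**Theorem 3.1.** *Let Assumption 1 hold and let $1<p<\min\{\tau_m,\hat\tau_J\}$. If $z\ne w^*$ is close enough to $w^*$, then Algorithm MMS is well defined and $r_k/2\le e_k\le2r_k$ for all $k$. In particular, $a_{k+1}/a_k\to p$ and $\ell_k/a_k\to1$.*

**Proof.** Fix a small $\epsilon\in(0,1/2)$. We prove by induction that

$$\|w_k-w^*-r_kv_k\|\le\epsilon r_k. \tag{3.3}$$

As $z\to w^*$, the numbers $r_k$, $r_{k+1}/r_k$ and $2^{-\ell_k}/r_k$ tend to zero uniformly in $k$. For $k\le J$, (3.3) follows from $\|z-w^*\|\le Cr^2$ and $r_k\ge r$.

Suppose that (3.3) holds up to some $k\ge J$. Then $s_j=-r_{k-j}(v_{k-j}+O(\epsilon))$ for $1\le j\le J$. By periodicity, if $\epsilon$ is small, the map $L_{m,J}$ at the directions $s_j/\|s_j\|$ has a uniformly bounded left inverse. By (2.1), the square root of (2.3) at $B=H_k$ is $O(r_{k-m}+r_{k-J}^2)$. The same bound holds at the minimizer $B_k$, so

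$$\|B_k-H_k\|\le C(r_{k-m}+r_{k-J}^2).$$

Thus $B_k^{-1}$ is uniformly bounded. Since $g_k=H_k(w_k-w^*)+O(r_k^2)$, we get

$$\|z_{k+1}-w^*\|\le Cr_k(r_{k-m}+r_{k-J}^2)\le Cr_{k+1}r_k^{\mu},$$

where $\mu=\min\{p^{-m},2p^{-J}\}-(p-1)>0$. For $z$ close enough to $w^*$, this gives (3.3) at $k+1$. □

Gradients alone also gain something from smoothness, but very little.

**Proposition 3.1.** *Under Assumption 1, a gradient-only variant of Algorithm MMS satisfies the conclusions of Theorem 3.1 for every $1<p<\tau_n^+$, where $\tau_n^+$ is the root of $p=1+p^{-n}+p^{-n-N-1}$.*

**Proof.** Take $J=n+N+1$ and a generic $J$-periodic sequence $v_k$. In Step 4, minimize

$$\sum_{j=1}^J\|Bs_j+\nabla\Gamma(s_j)-y_j\|^2/\|s_j\|^6$$

over symmetric $B$ and cubic forms $\Gamma$. Taylor's formula gives a pair with $B=H_k$ at which this sum is bounded. The difference $(A,\Gamma)$ between a minimizing pair and the Taylor pair therefore satisfies $\|As_j+\nabla\Gamma(s_j)\|\le C\|s_j\|^3$.

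The first $n$ directions are independent, and (3.1) is injective at the last $N+1$. Hence

$$\|A\|\le Cr_{k-n}(\|\Gamma\|+r_{k-n}),\qquad \|\Gamma\|\le C(\|A\|/r_{k-n-1}+r_{k-J}).$$

Because $r_{k-n}/r_{k-n-1}$ is small, these give $\|\Gamma\|\le Cr_{k-J}$ and $\|A\|\le Cr_{k-n}r_{k-J}$. The preceding induction now applies with $\mu=p^{-n}+p^{-J}-(p-1)$. □

### 3.2. Bounds for arbitrary methods

A *method* chooses $w_{k+1}$ as a measurable function of all previous observations and of a random seed independent of $E$. A *gradient-only* method observes $g_k$, and a *value–gradient* method observes $(E_k,g_k)$. Every evaluation point is counted, including trial points of a line search. A *run* is the resulting sequence, in the event that it converges to a nondegenerate minimizer $w^*$.

Consider three linear maps depending on $N$ vectors:

- the map (3.1) with $i=N$;
- the map $L_{n,n}$ at the first $n$ vectors;
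- the map $L_{m+1,J}$ at the first $J$ vectors, with $\nu=\nu_n$ in (2.2).

Choose a maximal minor of each that is not identically zero, and let $G$ be their product. The polynomial $G$ is homogeneous of positive degree in each vector. At unit vectors where $G\neq0$, the first map has a right inverse and the other two have left inverses, all of norm at most $C/|G|$.

**Definition 3.1.** A run is in *general position* if

$$\log_2\left|G\Big(\frac{w_{j_1}-w^*}{e_{j_1}},\dots,\frac{w_{j_N}-w^*}{e_{j_N}}\Big)\right|=o\big(\max_i a_{j_i}\big),$$

uniformly over tuples of distinct indices, as $\min_ij_i\to\infty$.

The directions may thus approach the hypersurface $G=0$, but not as fast as a positive power of the error. Unlike the classical independence condition, this one involves $N$ directions, which need not be consecutive.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $F$. Its norm is translation invariant, and the functions $x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis [15]. Functions in its unit ball have uniformly bounded second derivatives.

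Let $\mathcal H_k$ consist of the $h\in\mathcal H$ with $\nabla h(w_j)=0$ for $j\le k$. For a value–gradient method we also require $h(w_j)=0$. Put

$$\sigma_k(w)=\sup\{\|\nabla h(w)\|:\ h\in\mathcal H_k,\ \|h\|_{\mathcal H}\le1\}.$$

**Lemma 3.1.** *Under Assumption 2, the following holds almost surely for any given method. All $g_k$ are nonzero, and a run satisfies $e_{k+1}\ge k^{-3}\sigma_k(w^*)$ for all large $k$.*

**Proof.** We use the standard Gaussian conditioning argument for adaptive information [17]. Each new observation functional is fixed by the seed and the earlier observations. By induction, the conditional law of $F$ after epoch $k$ is Gaussian, and its covariance is the reproducing kernel of $\mathcal H_k$.

Some coordinate of $g_{k+1}$ therefore has conditional standard deviation at least $\delta\sigma_k(w_{k+1})/\sqrt n$. Consequently

$$\mathbb P\big(\|g_{k+1}\|<k^{-2}\delta\sigma_k(w_{k+1})/\sqrt n\big)\le k^{-2}.$$

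By the Borel–Cantelli lemma, this event occurs only finitely often. On a run, $\|g_{k+1}\|=O(e_{k+1})$ and $\sigma_k(w^*)\le\sigma_k(w_{k+1})+Ce_{k+1}$. Hence $\sigma_k(w^*)=O(k^2e_{k+1})$, which proves the second claim.

Polynomial interpolation shows that $\sigma_k$ is positive at every point not yet visited. The gradient at a new point is therefore almost surely nonzero, as is $g_0$. □

The next lemma is the main step. It is deterministic, so the dependence of $w^*$ on $E$ causes no difficulty.

**Lemma 3.2.** *Let $k\ge N$. List the vectors $w_j-w^*$, $0\le j\le k$, as $x_0,\dots,x_k$, with lengths $0<d_0\le\dots\le d_k$, and put $u_j=x_j/d_j$. Suppose that $d_N\le1/2$ and $\kappa=|G(u_0,\dots,u_{N-1})|>0$. Then*

$$\sigma_k(w^*)\ge k^{-Ck}\kappa^2\,d_0\,\Lambda\,d_N^{2N}\prod_{i=N}^k\min\{1,d_i\}^2, \tag{3.4}$$

*where $C$ depends only on $n$. For a gradient-only method, $\Lambda=d_n$. For a value–gradient method, $\Lambda=\min\{d_{m+1},d_J^2\}$, with $\nu=\nu_n$ in (2.2).*

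**Proof.** Translate $w^*$ to the origin. For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients. We construct a function $h=P\omega\in\mathcal H_k$ in five steps.

*Step I. A weight that removes the distant points.* Let $M$ be the largest index in $\{1,\dots,N\}$ with $d_M\ge8(k+1)d_{M-1}$, and let $M=0$ if there is none. Then $d_M\ge(8(k+1))^{-N}d_N$. Define

$$\omega(x)=e^{-\|x\|^2/2}\prod_{i=M}^k\frac{\|x-x_i\|^2}{d_i^2}.$$

Thus $\omega(0)=1$, and $\omega$ and $\nabla\omega$ vanish at $x_M,\dots,x_k$. The $i$th polynomial factor has coefficient norm at most $4n/\min\{1,d_i\}^2$. Each monomial of degree at most $2k+6$, multiplied by the Gaussian, has norm at most $\sqrt{(2k+6)!}$ in $\mathcal H$. Hence, for $\deg P\le4$,

$$\|P\omega\|_{\mathcal H}\le k^{Ck}|P|\,d_N^{-2N}\prod_{i=N}^k\min\{1,d_i\}^{-2}. \tag{3.5}$$

If $M=0$, taking $P$ to be a coordinate function proves (3.4). So let $M\ge1$ and put $\lambda=\nabla\log\omega$. For $\|x\|\le d_{M-1}$ and $i\ge M$ we have $\|x-x_i\|\ge d_M/2$. Therefore

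$$\|\lambda(x)\|\le d_{M-1}+\frac{4(k+1)}{d_M}\le\frac1{d_{M-1}}. \tag{3.6}$$

*Step II. A quadratic that the nearest points do not detect.* Use (2.2) with $\nu=1$ in the gradient-only case, and with $\nu=\nu_n$ otherwise. Write

$$\Theta f(x)=3f(x)-x^T\nabla f(x).$$

By Euler's identity, $\Theta$ annihilates cubic forms and changes the sign of quartic forms.

The symmetric matrices $A$ with $A(x_j-x_0)=0$ for $1\le j\le m$ form a space of dimension at least $\nu(\nu+1)/2=J-m$. We may thus choose one with $\|A\|=1$ such that $q(x)=(x-x_0)^TA(x-x_0)$ satisfies the $J-m-1$ conditions

$$\Theta q(x_j)=0,\qquad m<j<J. \tag{3.7}$$

Put $\beta=Ax_0$. Then $\Theta q(x)=x^TAx-4\beta^Tx+3\beta^Tx_0$. For every $j$,

$$\|\nabla q(x_j)\|\le4d_j,\qquad |\Theta q(x_j)|\le8d_j^2, \tag{3.8}$$

and both quantities vanish for $j\le m$.

For $0\le j\le m$ we have $Au_j=\beta/d_j$. For $m<j<J$, (3.7) gives $|u_j^TAu_j|\le7\|\beta\|/d_0$. Applying the left inverse of $L_{m+1,J}$ at $(u_0,\dots,u_{J-1})$ yields

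$$\|\beta\|\ge c\kappa d_0. \tag{3.9}$$

*Step III. Hiding the quadratic from gradients.* For a gradient-only method and $j<M$, put

$$\mu_j=\frac{\Theta q(x_j)}{3+x_j^T\lambda(x_j)}.$$

By (3.6), the denominator is at least $2$. Using the right inverse of (3.1), choose a cubic form $\Gamma$ with

$$\nabla\Gamma(x_j)=-\nabla q(x_j)-\mu_j\lambda(x_j)\quad(j<M),\qquad \nabla\Gamma(x_j)=0\quad(M\le j<N).$$

The prescribed vectors vanish for $j<n$ and have norm at most $8d_j$. Since $\nabla\Gamma(u_j)=d_j^{-2}\nabla\Gamma(x_j)$, we have $|\Gamma|\le C/(\kappa d_n)$.

Set $P=q+\Gamma$. For $j<M$, Euler's identity gives

$$3P(x_j)=\Theta q(x_j)-\mu_jx_j^T\lambda(x_j)=3\mu_j .$$

Thus $\nabla(P\omega)=\omega(\nabla P+P\lambda)$ vanishes at these $x_j$, and $P\omega\in\mathcal H_k$.

*Step IV. Hiding the quadratic from values as well.* For a value–gradient method, choose cubic forms $\Gamma_j$ with $|\Gamma_j|\le C/\kappa$ and $\nabla\Gamma_j(u_i)=3\delta_{ij}u_j$ for $i,j<N$. Then $\Gamma_j(u_i)=\delta_{ij}$. Define the quartic form

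$$\Delta(x)=\sum_{j<M}\Theta q(x_j)\,d_j^{-4}(u_j^Tx)\Gamma_j(x).$$

Only indices $j\ge J$ contribute, so $|\Delta|\le C/(\kappa d_J^2)$ by (3.8). For $j<M$,

$$\Delta(x_j)=\Theta q(x_j),\qquad \nabla\Delta(x_j)=4\Theta q(x_j)u_j/d_j .$$

Choose a cubic form $\Gamma$ whose gradient is $-\nabla q(x_j)-\nabla\Delta(x_j)$ at $x_j$ for $j<M$, and zero for $M\le j<N$. These vectors vanish for $j\le m$ and have norm at most $36d_j$. We can therefore take $|\Gamma|\le C/(\kappa d_{m+1})$.

Set $P=q+\Gamma+\Delta$. For $j<M$ we have $\nabla P(x_j)=0$ and $\Theta P(x_j)=\Theta q(x_j)-\Delta(x_j)=0$. Hence also $P(x_j)=0$, and $P\omega\in\mathcal H_k$.

*Step V. The gradient at the minimizer.* In both cases $|P|\le C/(\kappa\Lambda)$, and $h=P\omega$ satisfies

$$\nabla h(0)=-2\beta+(\beta^Tx_0)\lambda(0).$$

By (3.6), $\|\nabla h(0)\|\ge\|\beta\|$. Now (3.5) and (3.9) give (3.4). □

Steps III and IV explain the role of function values. A cubic form can cancel the gradient of $q$ at about $n^2/6$ points, but it cannot change $\Theta q$. With the origin at $w_k$ and the affine Taylor part of $E$ removed, the modified secant quantity $s_j^Ty_j+3\theta_j$ is exactly $2\Theta E(-s_j)$.

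**Theorem 3.2.** *Let Assumption 2 hold and fix a method. Almost surely, if it produces a run in general position, then*

$$\limsup_{k\to\infty}a_k^{1/k}\le\begin{cases}\tau_n+\varepsilon_n&\text{for a gradient-only method},\\ \pi_n+\varepsilon_n&\text{for a value–gradient method}.\end{cases}$$

**Proof.** Put $\bar a_k=\max\{0,a_0,\dots,a_k\}$. Among any $i+1$ of the points $w_0,\dots,w_k$, one has index at most $k-i$. Hence $\min\{1,d_i\}\ge2^{-\bar a_{k-i}}$ in Lemma 3.2.

Since $0<e_j\to0$, we have $d_N\to0$, and the indices of the $N$ nearest points tend to infinity with $k$. General position therefore gives $\log_2\kappa=o(\bar a_k)$. Lemmas 3.1 and 3.2 now imply

$$\bar a_{k+1}\le(1+o(1))\bar a_k+\Psi_k+2N\bar a_{k-N}+2\sum_{i=N}^k\bar a_{k-i}+Ck\log k. \tag{3.10}$$

Here $\Psi_k=\bar a_{k-n}$ in the gradient-only case, and $\Psi_k=\max\{\bar a_{k-m-1},2\bar a_{k-J}\}$ otherwise.

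Correspondingly, let $\psi(p)=p^{-n}$ or $\psi(p)=\max\{p^{-m-1},2p^{-J}\}$. The root $p_0$ of $p=1+\psi(p)$ is $\tau_n$ or $\pi_n$, respectively. Both $\psi$ and $\eta$ decrease, so every $p>p_0+\varepsilon_n$ satisfies $p>1+\psi(p)+\eta(p)$. Induction in (3.10), starting from a sufficiently large index, gives $\bar a_k=O(p^k)$. □

### 3.3. When general position is automatic

Call a run *short* if $w_k\in2^{-\ell_k}\mathbb Z^n$ for integers $\ell_k=(1+o(1))a_k$. Matching the length of an iterate to its accuracy is customary in variable precision iteration [4].

Call a run *jittered* if $w_k=\hat w_k+\rho_kU_k$ with $\rho_k\ge e_k^{1+o(1)}$. Here the method first chooses $\hat w_k$ and $\rho_k$, and then $U_k$ is drawn uniformly from $[0,1]^n$, independently of $E$ and of the past. By Theorem 3.1, the two versions of Algorithm MMS produce short and jittered runs, respectively.

Fix an ordering of the vector variables of $G$. Let $G_i(X_1,\dots,X_i)$ be the coefficient vector of the polynomial that remains after the first $i$ variables are substituted. Thus $G_0\ne0$ and $G_N=G$. Let $D_i$ be the degree of $G$ in its $i$th variable, and let $D=\sum_iD_i$.

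**Lemma 3.3.** *For fixed $X_1,\dots,X_{i-1},\xi\in\mathbb R^n$, for $0<t<1$ and for $U$ uniform on $[0,1]^n$,*

$$\mathbb P\big(\|G_i(X_1,\dots,X_{i-1},\xi+U)\|<t\|G_{i-1}(X_1,\dots,X_{i-1})\|\big)\le Ct^{1/D},$$

*where $C$ depends only on $n$.*

**Proof.** As a function of its last argument, $G_i$ is a vector of forms of degree $D_i$, whose coefficients are the entries of $G_{i-1}$. By equivalence of norms, some component $f$ and some unit vector $v$ satisfy $|f(v)|\ge c\|G_{i-1}\|$.

On each line parallel to $v$, the polynomial $f$ has leading coefficient $f(v)$. The event forces the line parameter to lie within $(t/c)^{1/D_i}$ of one of its $D_i$ complex roots. Fubini's theorem completes the proof. □

**Lemma 3.4.** *For Lebesgue almost every $z\in\mathbb R^n$, every short run with limit $z$ and Q-order above one is in general position.*

**Proof.** Let $z$ be uniform in a unit cube with integer vertices. For an integer $\ell\ge1$, put $\bar z=2^{-\ell}\lfloor2^\ell z\rfloor$. The fractional part $\{2^\ell z\}$ is uniform and independent of $\bar z$.

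Fix a rational $\gamma>0$. Consider all choices of $i\le N$, integers $0\le l_1,\dots,l_{i-1}<\ell$, and vectors $\xi_1,\dots,\xi_i\in\mathbb Z^n$ of norm at most $2^{\gamma\ell}$. There are at most $C\ell^N2^{nN\gamma\ell}$ choices. Put $\bar X_j=\xi_j+\{2^{l_j}\bar z\}$ for $j<i$. Conditionally on $\bar z$, Lemma 3.3 shows that

$$\|G_i(\bar X_1,\dots,\bar X_{i-1},\xi_i+\{2^\ell z\})\|\ge2^{-D(nN+1)\gamma\ell}\|G_{i-1}(\bar X_1,\dots,\bar X_{i-1})\| \tag{3.11}$$

holds for all choices, except with probability $C\ell^N2^{-\gamma\ell}$. These probabilities are summable. So, for almost every $z$ and every rational $\gamma>0$, (3.11) holds for all large $\ell$ and all orderings of the variables.

Take a short run with such a limit and with Q-order above one. For large $k$, we have $\ell_k-\ell_{k-1}\ge c\ell_k$. The vector $X_k=2^{\ell_k}(z-w_k)$ has norm $2^{o(\ell_k)}$ and differs from $\{2^{\ell_k}z\}$ by an integer vector. We claim that, uniformly over $j_1<\dots<j_i$ with $j_1\to\infty$,

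$$\|G_i(X_{j_1},\dots,X_{j_i})\|\ge2^{-o(\ell_{j_i})}.$$

Use induction on $i$, starting from $G_0\ne0$, and put $\ell=\ell_{j_i}$. Replacing $z$ by $\bar z$ in the first $i-1$ arguments changes each of them by at most $\sqrt n\,2^{-c\ell}$. It therefore changes $G_{i-1}$ and $G_i$ by at most $2^{-c\ell+o(\ell)}$. The induction hypothesis and (3.11), with $\gamma$ arbitrarily small, prove the claim.

Taking $i=N$ and normalizing the vectors gives Definition 3.1. □

**Theorem 3.3.** *Let Assumption 2 hold and fix a method. Almost surely, its run is in general position if it is short with Q-order above one, or jittered with R-order above one.*

**Proof.** For short runs, it suffices to show that almost surely no stationary point of $E$ lies in the null set of Lemma 3.4. Cover the part of this set in a given ball by cubes of arbitrarily small total volume.

On the event that $\|\nabla^2E\|\le L$ on a slightly larger ball, a stationary point in a cube of side $t$ forces $\|\nabla E\|\le L\sqrt n\,t$ at its center. The gradient there is Gaussian with covariance $\delta^2I$, so this has probability at most $Ct^n$. Summing over the cubes shows that the event in question has probability zero. Now let $L$ and the radius of the ball range over the positive integers.

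For jittered runs, condition on $E$ and fix one of its countably many nondegenerate minimizers $w^*$. At epoch $k$, apply Lemma 3.3 with $\xi=(\hat w_k-w^*)/\rho_k$ and $t=k^{-(N+1)D}$. Do this for each ordering and each of the $O(k^{N-1})$ tuples of fewer than $N$ earlier vectors $w_j-w^*$. The total failure probability is $O(k^{-2})$.

By the Borel–Cantelli lemma and homogeneity, the value of $|G|$ in Definition 3.1 is at least

$$c\prod_{i=1}^Nj_i^{-(N+1)D}(\rho_{j_i}/e_{j_i})^{D_i}$$

once all the indices are large. An R-order above one gives $\log k=o(a_k)$. Together with $\rho_k\ge e_k^{1+o(1)}$, this proves general position. □

## 4. Comparison results

We now combine the preceding results. In the next theorem, *order* means Q-order for short runs and R-order for jittered runs.

**Theorem 4.1.** *Let $n\ge9$, let Assumption 2 hold with $\bar E\in C^4$, and consider runs that are short or jittered.*

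1. *For every gradient-only method, the order is almost surely at most $\tau_n+\varepsilon_n$. Every order in $(1,\tau_n^+)$ is attained locally at every nondegenerate min
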